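\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\toop}{\stackrel{\PP}{\longrightarrow}}
\newcommand{\schw}{\stackrel{d}{\longrightarrow}}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}

\begin{document}

\title{Estimation of the linear fractional stable motion from increments of fixed order: two frequencies versus three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The standard estimators of the parameter $(\sigma,\alpha,H)$ of a symmetric linear fractional stable motion use $k$th order increments at two frequencies, and their central limit theorems require $k>H+1/\alpha$. In this paper we determine how far this condition can be relaxed. With three frequencies it disappears. We construct an explicit estimator from first order increments that is asymptotically normal for all $\alpha\in(0,2)$ and $H\in(0,1)$, locally uniformly, under low and high frequency sampling. With two frequencies the condition for estimating $H$ can be weakened to $k>H+1/(2\alpha)$, and no further within the class of smooth functions of square integrable marginal sample moments. Indeed, if $H\neq1/\alpha$ and $\delta=\alpha(k-H)\le1/2$, no consistent estimator of $H$ in this class is asymptotically normal at rate $\sqrt n$, and none converges faster than at rate $n^{2\delta/(1+2\delta)}$. This exponent is optimal when $\alpha<1+2\delta$, in particular when $k\ge2$.
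\end{abstract}

\section{Introduction}\label{sec1}

Inference for the fractional Brownian motion benefits from a convenient fact: the quadratic variation of second order increments is asymptotically normal whatever the value of the Hurst parameter \cite{IL}. We ask whether increments of a fixed order can do the same for its heavy tailed counterpart, the linear fractional stable motion
\begin{equation}\label{X}
X_t=\int_\R\big\{(t-s)_+^{H-1/\alpha}-(-s)_+^{H-1/\alpha}\big\}\,dL_s,\qquad t\in\R .
\end{equation}
Here $x_+^a=0$ for $x\le0$, the L\'evy process $L$ satisfies $\E[e^{iuL_1}]=e^{-|\sigma u|^\alpha}$, and $\theta=(\sigma,\alpha,H)$ ranges over $\Theta=(0,\infty)\times(0,2)\times(0,1)$.

The first asymptotically normal estimators of $\theta$ are due to Mazur, Otryakhin and Podolskij \cite{MOP}. They are built from the averages
\begin{equation}\label{avg}
\frac1n\sum_{i=rk}^nf(\Delta^r_{i,k}X),\qquad \Delta^r_{i,k}X=\sum_{j=0}^k(-1)^j\binom kjX_{i-rj},
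\end{equation}
at the two \emph{frequencies} $r=1$ and $r=2$. The function $f$ is a cosine or a power, which may be negative as in \cite{DI}. These averages are asymptotically normal if $k>H+1/\alpha$. If $k<H+1/\alpha$ and $X$ is not a L\'evy process, they converge more slowly and have stable limits. We refer to \cite{BLP,BHP,MOP} for these results and to \cite{PTA,S} for their predecessors.

The condition $k>H+1/\alpha$ cannot hold for all $\theta$ with a single $k$. For this reason \cite{MOP} first computes a pilot estimate $\wh\alpha^0$ and then takes $k=2+\lfloor1/\wh\alpha^0\rfloor$. The limit law of the resulting estimator takes a different form at integer values of $1/\alpha$, and \cite[Remark 4.4]{MOP} leaves open how to do inference without knowing whether $1/\alpha$ is an integer. Ljungdahl and Podolskij \cite{LP} meet the same phase transition for a minimal contrast estimator. They keep the data driven order and propose subsampling. The high frequency estimating equations of Mies and Podolskij \cite{MP} also assume $k>H+1/\alpha$.

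We show that the need for a large order is caused by the number of frequencies.
\begin{itemize}
\item With the frequencies $1,2,4$, first order increments suffice on the whole of $\Theta$. Our estimator is explicit. Its rates are $(\sqrt n,\sqrt n,\sqrt n)$ under low frequency sampling and $(\sqrt n/\log n,\sqrt n,\sqrt n)$ under high frequency sampling. It yields confidence regions that are asymptotically valid uniformly on compact subsets of $\Theta$ (Theorem \ref{three}).
\item With two frequencies no fixed order suffices, however the square integrable functions in \eqref{avg} are chosen and smoothly combined. For $H\ne1/\alpha$, such an estimator of $H$ can be asymptotically normal at rate $\sqrt n$ if and only if $k>H+1/(2\alpha)$. Below this threshold we prove a polynomial lower bound (Theorems \ref{two} and \ref{sharp}).
\end{itemize}
Thus, for small $\alpha$, the order used in \cite{MOP} can be roughly halved, but not reduced further, as long as two frequencies are used. A third frequency brings it down to one.

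The explanation is as follows. A jump of $L$ in the distant past adds almost the same amount to $r^{-k}\Delta^r_{i,k}X$ for every $r$. Long memory therefore acts on the empirical laws of these variables like a convolution with one common random measure, and a ratio of empirical characteristic functions removes it. At two frequencies, however, a suitable change of $(\sigma,H)$ is itself a common convolution, so it is removed as well. At three frequencies this cannot happen.

Several ingredients have precedents. The use of characteristic functions to separate a common additive component is classical in deconvolution, see \cite{K}. That the stable limit of the empirical characteristic function at one frequency is driven by a single random variable was observed in \cite{LP}. The approximation of \eqref{avg} by a sum over single innovations, which we use for Theorem \ref{sharp}, follows \cite{S,BLP}. For discrete linear processes, Liu, Xiong and Xu \cite[Proposition 3.1]{LXX} showed that the error of this approximation is of order $n^{-1/2}$ in the range that corresponds to $k>H+1/(2\alpha)$. As far as we know, the cancellation between frequencies and the lower bound are new.

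Section \ref{sec2} introduces the notation and states two probabilistic theorems. Sections \ref{sec3} and \ref{sec4} treat inference with three and with two frequencies. The proofs are given in Section \ref{sec5}.

\section{Notation and two asymptotic results}\label{sec2}

\subsection{Normalised increments}

Fix $k\in\N$ and set
\[
\delta=\alpha(k-H),\qquad \beta=\frac{1+\delta}{\alpha}>\frac12,\qquad \kappa=\prod_{j=0}^{k-1}(H-1/\alpha-j).
\]
The constant $\kappa$ vanishes only in the L\'evy case $H=1/\alpha$. We work with the stationary ergodic sequences
\[
Y_{i,r}=r^{-k}\Delta^r_{i,k}X=\int_\R h_r(i-s)\,dL_s,\qquad h_r(x)=r^{-k}\sum_{j=0}^k(-1)^j\binom kj(x-rj)_+^{H-1/\alpha}.
\]
The factor $r^{-k}$ gives all kernels the same tail. Indeed, by the mean value theorem,
\begin{equation}\label{tail}
h_r(x)=\kappa g_r(x)\quad\text{with}\quad x^{-\beta}\le g_r(x)\le(x-rk)^{-\beta},\qquad x>rk.
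\end{equation}
Put $\rho=\sigma\|h_1\|_\alpha$, where $\|h\|_\alpha^\alpha=\int|h|^\alpha$. The characteristic function of $Y_{i,r}$ and its empirical version are
\[
\varphi_r(u)=\exp(-r^{-\delta}|\rho u|^\alpha),\qquad \wh\varphi_r(u)=\frac1n\sum_{i=rk}^n\cos(uY_{i,r}).
\]
A limit theorem holds \emph{locally uniformly} if it holds along every sequence $\theta_n\to\theta\in\Theta$, with centring computed at $\theta_n$ and limit law computed at $\theta$. Normal laws may be degenerate unless we say otherwise.

\subsection{A central limit theorem for every order}

When $\delta<1$ and $\kappa\ne0$, the error of $\wh\varphi_r(u)$ has order $n^{-\delta/(1+\delta)}$ \cite{BHP,MOP}. Our first result says that the relative errors at different frequencies nevertheless agree up to order $n^{-1/2}$. Define
\[
W_n^{r,r'}(u)=\sqrt n\Big(\frac{\wh\varphi_r(u)}{\varphi_r(u)}-\frac{\wh\varphi_{r'}(u)}{\varphi_{r'}(u)}\Big).
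\]

\begin{theo}\label{clt}
Let $k\in\N$, $\theta\in\Theta$ and $U>0$.

(i) For all $r,r'\in\N$ the quantity $\sup_n\sup_{0\le u\le U}\E[W_n^{r,r'}(u)^2]$ is finite and locally bounded in $\theta$.

(ii) Any finite family of variables $\int W_n^{r,r'}(u)\,m(du)$, where $r,r'\in\N$ and $m$ is a finite signed measure on $[0,U]$, converges jointly and locally uniformly to a centred normal law. Its covariance matrix is the limit of the covariance matrices and is continuous in $\theta$.
\end{theo}

\subsection{A lower bound for smooth moment statistics}\label{sec2.3}

Let $R\subset\N$ be a finite set of frequencies and $\HH$ a separable Hilbert space. Let $f_r:\R\to\HH$, $r\in R$, be measurable with $\E\|f_r(Y_{0,r})\|^2<\infty$. Set
\[
V_n=\sum_{r\in R}\frac1n\sum_{i=rk}^nf_r(Y_{i,r}),\qquad \mu=\mu(\theta)=\sum_{r\in R}\E[f_r(Y_{0,r})].
\]
We call $G(V_n)$ a \emph{smooth moment statistic} at $\theta$ if $G:\HH\to\R$ is measurable and has a Lipschitz Fr\'echet derivative $G'$ near $\mu$. The functions $f_r$ and $G$ do not depend on $n$.

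If the $f_r$ take values in orthogonal subspaces, then $G$ has separate access to each frequency. The class therefore contains the ratio estimator of $H$ from \cite{MOP} with fixed $k$ and any power $p\in(-1/2,\alpha/2)\setminus\{0\}$. It also permits a continuum of moments, as in minimal contrast estimation: take $\HH$ to be a weighted $L^2$ space and $f_r(y)=\cos(y\,\cdot)$. The $f_r$ need not be even, bounded or continuous.

The response of the statistic to a common shift of all normalised increments is measured by
\begin{equation}\label{Phi}
\Phi(y)=G'(\mu)\overline\Phi(y),\qquad \overline\Phi(y)=\sum_{r\in R}\E[f_r(Y_{0,r}+y)-f_r(Y_{0,r})].
\end{equation}

\begin{theo}\label{lower}
Assume that $H\ne1/\alpha$ and $\delta\le1/2$. Let $G(V_n)$ be a smooth moment statistic whose function $\Phi$ is not identically zero. Then there is $c>0$ such that, for every $K\ge1$,
\begin{equation}\label{LB}
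\liminf_{n\to\infty}\ \inf_{v\in\R}\ \PP\Big(|G(V_n)-v|>Kn^{-2\delta/(1+2\delta)}\Big)\ge cK^{-1-2\delta}.
\end{equation}
\end{theo}

For $\delta<1/2$ this rules out the rate $\sqrt n$. For $\delta=1/2$ it rules out every limit law with finite variance at that rate.

\begin{rem}
The two theorems complement each other. Take $\HH=\R$, $G(v)=v$ and $f_r(y)=\int\cos(uy)\,m_r(du)$, with finite signed measures $m_r$ on $(0,U]$. Then $\Phi\equiv0$ means that $\sum_r\varphi_r(u)m_r(du)=0$. In that case $\sqrt n(V_n-\mu)=\sum_r\int W_n^{r,1}\varphi_r\,dm_r$. Hence, for $H\ne1/\alpha$ and $\delta\le1/2$, such a statistic is asymptotically normal at rate $\sqrt n$ if and only if $\Phi\equiv0$. \qed
\end{rem}

\section{Statistical inference with three frequencies}\label{sec3}

Our estimators rest on the identity
\begin{equation}\label{ident}
\log\frac{\varphi_{2r}(u)}{\varphi_r(u)}=(1-2^{-\delta})\,r^{-\delta}(\rho u)^\alpha,\qquad u>0 .
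\end{equation}
Let $Q_r(u)=\log(\wh\varphi_{2r}(u)/\wh\varphi_r(u))$. The ergodic theorem and the mean value theorem give
\begin{equation}\label{lin}
\sqrt n\Big(Q_r(u)-\log\frac{\varphi_{2r}(u)}{\varphi_r(u)}\Big)=W_n^{2r,r}(u)\,(1+o_\PP(1)).
\end{equation}
By Theorem \ref{clt} and the delta method, the statistics
\begin{equation}\label{simple}
\overline\alpha_n=\log_2\frac{Q_1(2)}{Q_1(1)},\qquad \overline H_n=k-\frac1{\overline\alpha_n}\log_2\frac{Q_1(1)}{Q_2(1)}
\end{equation}
are asymptotically normal estimators of $\alpha$ and $H$ at rate $\sqrt n$, for every $k$ and every $\theta$.

We now give a scale equivariant version, which covers both sampling schemes. Let $k=1$ and suppose that we observe $X_{i\tau_n}$, $0\le i\le n$, with a known step $\tau_n>0$. The low and high frequency settings are $\tau_n=1$ and $\tau_n=1/n$. Compute $Q_r$ with $X_{i\tau_n}$ in place of $X_i$, and let $M_n$ be the sample median of $|X_{i\tau_n}-X_{(i-1)\tau_n}|$, $1\le i\le n$. For a fixed $a>0$ set
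\[
A_1=\int_{a/M_n}^{2a/M_n}Q_1(u)\frac{du}u,\qquad A_2=\int_{2a/M_n}^{4a/M_n}Q_1(u)\frac{du}u,\qquad A_3=\int_{a/M_n}^{2a/M_n}Q_2(u)\frac{du}u .
\]
Solving the integrated form of \eqref{ident} for the parameters leads to
\begin{equation}\label{est}
\begin{gathered}
\wh\alpha_n=\log_2\frac{A_2}{A_1},\qquad \wh H_n=1-\frac1{\wh\alpha_n}\log_2\frac{A_1}{A_3},\\
\wh\sigma_n=\frac{M_n\,\tau_n^{-\wh H_n}}{a\,N(\wh\alpha_n,\wh H_n)}\left(\frac{\wh\alpha_nA_1^3}{(A_1-A_3)(A_2-A_1)}\right)^{1/\wh\alpha_n},
\end{gathered}
\end{equation}
where $N(\alpha,H)=\|h_1\|_\alpha$. If these formulas do not define a point of $\Theta$, the estimator is given an arbitrary fixed value. The probability of this event tends to zero.

\begin{theo}\label{three}
For every $\theta\in\Theta$ and every sequence $\tau_n>0$ we have, locally uniformly,
\[
B_n:=\sqrt n\begin{pmatrix}\log(\wh\sigma_n/\sigma)+(\wh H_n-H)\log\tau_n\\ \wh\alpha_n-\alpha\\ \wh H_n-H\end{pmatrix}\schw\mathcal N_3\big(0,\Sigma(\alpha,H)\big).
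\]
The matrix $\Sigma(\alpha,H)$ is positive definite and continuous on $(0,2)\times(0,1)$.
\end{theo}

For $\tau_n=1$ all three rates are $\sqrt n$. For $\tau_n=1/n$ the rate for $\sigma$ becomes $\sqrt n/\log n$. The logarithmic loss for $\alpha$ in \cite{MOP} does not occur; it is also avoided in \cite{MP}, under the condition $k>H+1/\alpha$. Furthermore,
\[
B_n^{\top}\,\Sigma(\wh\alpha_n,\wh H_n)^{-1}B_n\schw\chi^2_3
\]
locally uniformly. The associated confidence regions have the correct asymptotic level uniformly on compact subsets of $\Theta$, including points with $1/\alpha\in\N$ or $H=1/\alpha$. This answers the question in \cite[Remark 4.4]{MOP}.

\begin{rem}
For quadratic variations of Gaussian processes, a comparison of frequencies is just one more differencing, since $2Y_{i,1}^2+2Y_{i-1,1}^2-4Y_{i,2}^2=(Y_{i,1}-Y_{i-1,1})^2$ when $k=1$. In the stable case it achieves more than any fixed number of additional differences. We make no claim that the estimator \eqref{est} is efficient. \qed
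\end{rem}

\section{Statistical inference with two frequencies}\label{sec4}

We return to a general order $k$ and to the observations $X_0,\dots,X_n$. The estimator $\overline\alpha_n$ in \eqref{simple} uses only two frequencies. The next theorem shows that it has no counterpart for $H$, even when $\alpha$ is known.

\begin{theo}\label{two}
Assume that $H\ne1/\alpha$ and $k\le H+1/(2\alpha)$. Let $G(V_n)$ be a smooth moment statistic at $\theta$ with $|R|\le2$. Suppose that it estimates the self-similarity parameter consistently at all points near $\theta$ that have the same $\alpha$. Then \eqref{LB} holds. In particular, $\sqrt n(G(V_n)-H)$ has no normal limit, and it is not tight if $k<H+1/(2\alpha)$.
\end{theo}

To see that the threshold is exact, put $\ell_r(u)=-\log\wh\varphi_r(u)$ and define
\begin{gather*}
\delta_n^0=\log_2\frac{\ell_1(1)}{\ell_2(1)},\qquad \omega_n=2^{\overline\alpha_n/(1+\delta^0_n)},\\
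\wt H_n=k-\frac1{\overline\alpha_n}\log_2\frac{\ell_1(2)-\omega_n\ell_1(1)}{\ell_2(2)-\omega_n\ell_2(1)} .
\end{gather*}
Since $\omega_n\to2^{1/\beta}<2^\alpha$ almost surely, $\wt H_n$ is a consistent smooth moment statistic with $R=\{1,2\}$ at every $\theta\in\Theta$.

\begin{theo}\label{sharp}
(i) If $k>H+1/(2\alpha)$, then $\sqrt n(\wt H_n-H)$ converges to a centred normal law.

(ii) If $k\le H+1/(2\alpha)$ and $\alpha<1+2\delta$, then $\wt H_n-H=O_\PP(n^{-2\delta/(1+2\delta)+\eps})$ for every $\eps>0$.
\end{theo}

The condition $\alpha<1+2\delta$ fails only if $k=1$ and $H\ge(1+\alpha)/(2\alpha)$. The lower bound remains valid there, but we do not claim that its exponent is optimal.

The marginal law at a single frequency does not identify $H$. Combining this fact with \eqref{simple} and the last two theorems gives the following summary.

\begin{cor}
Fix $k\in\N$ and $\theta\in\Theta$ with $H\ne1/\alpha$. Consider smooth moment statistics that estimate $H$ consistently near $\theta$ and are asymptotically normal at rate $\sqrt n$ at $\theta$. The smallest possible number of frequencies is two if $k>H+1/(2\alpha)$, and three otherwise.
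\end{cor}

\section{Proofs}\label{sec5}

The letters $c$ and $C$ stand for positive constants that do not depend on $n$ and may differ between occurrences.

\subsection{Preliminaries}

The times and sizes $z=(s,x)$ of the jumps of $L$ form a Poisson process $\eta$ with intensity $\Lambda(dz)=ds\,\nu(dx)$, where $\nu(dx)=c|x|^{-1-\alpha}dx$. Let $\F_t$ be generated by the points with $s\le t$. We write $I(K)$ for the compensated Poisson integral of a function $K$, and $D_zF=F(\eta\cup\{z\})-F(\eta)$. Thus $D_zY_{i,r}=xh_r(i-s)$. For $F\in L^2$ and $1<q\le2$ we use the inequalities
\begin{gather}
\int(\E[D_zF])^2\Lambda(dz)\le\operatorname{var}(F),\label{bessel}\\
\E|F-\E F|^q\le C\int\E|D_zF|^q\Lambda(dz).\label{poinc}
\end{gather}
The first follows from the Fock space representation \cite[Chapter 18]{LaP}. The second is the Poincar\'e inequality of \cite{T}. Applying it twice gives
\begin{equation}\label{poinc2}
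\E\big|F-\E F-I(\E[D_\cdot F])\big|^q\le C\iint\E|D_zD_{z'}F|^q\Lambda(dz)\Lambda(dz').
\end{equation}

Let $\xi_0\in L^2$ be centred and $\F_0$-measurable, let $\xi_i$ be its time shifts, and set
\[
S_n=\sum_{i=1}^n\xi_i,\qquad \|\xi\|_*=\|\xi_0\|_2+\sum_{n\ge1}n^{-3/2}\big\|\E[S_n|\F_0]\big\|_2 .
\]
The time shift is ergodic. By Maxwell and Woodroofe \cite{MW} and Peligrad and Utev \cite{PU}, the condition $\|\xi\|_*<\infty$ implies
\begin{equation}\label{MW}
\|S_n\|_2\le C\sqrt n\,\|\xi\|_*,\qquad \frac{\E[S_n^2]}n\to v,\qquad \frac{S_n}{\sqrt n}\schw\mathcal N(0,v),
\end{equation}
for some $v\ge0$ and an absolute constant $C$. From now on the sum in $\wh\varphi_r$ starts at $i=1$, which changes $\wh\varphi_r$ by $O(1/n)$.

The next lemma contains the cancellation between frequencies. Fix $b\in\N$, and let $\mathcal K$ be the set of measurable functions with
\[
(x+b)^{-\beta}\le g(x)\le(x-b)^{-\beta},\qquad x\ge2b.
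\]
For $g\in\mathcal K$ and $i\ge2b$ define
\[
\zeta_i(g)=\frac{\cos(uZ_i(g))}{\E[\cos(uZ_i(g))]},\qquad Z_i(g)=\kappa\int_{-\infty}^0g(i-s)\,dL_s .
\]

\begin{lem}\label{key}
Let $\gamma=\min(\delta,1)/2$. For all $g,\wt g\in\mathcal K$ and $0\le u\le U$,
\[
\E\Big[\Big(\sum_{i=2b}^n\big(\zeta_i(g)-\zeta_i(\wt g)\big)\Big)^2\Big]\le Cn^{1-\gamma}.
\]
The constant depends only on $b$, $U$ and $\theta$, and it is locally bounded in $\theta$.
\end{lem}

\begin{proof}
Let $2b\le i\le j$ and $g^\circ\in\mathcal K$. With $A=g^\circ(i+s)$ and $B=g(j+s)$ we have
\[
\E[\zeta_i(g^\circ)\zeta_j(g)]=\frac12\sum_\pm\exp\Big(|\sigma\kappa u|^\alpha\int_0^\infty\big(A^\alpha+B^\alpha-|A\pm B|^\alpha\big)ds\Big).
\]
The integrals are bounded, because $\alpha\beta=1+\delta>1$. Let $d_{ij}$ be the supremum, over $g^\circ$ and the sign, of the absolute change in the integral when $B$ is replaced by $\wt B=\wt g(j+s)$. The expectation in the lemma is at most $C\sum_{i\le j\le n}d_{ij}$. It is therefore enough to show that
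\begin{equation}\label{dij}
\sum_{i=2b}^jd_{ij}\le Cj^{-\gamma}.
\end{equation}
Put $y=j+s$ and $l=j-i$, and note that $|B-\wt B|\le Cy^{-\beta-1}$.

\emph{The case $\alpha\le1$.} If $l<4b$, the H\"older continuity of $|\cdot|^\alpha$ shows that the integrand changes by at most $Cy^{-\alpha(\beta+1)}$. If $l\ge4b$, every $B'$ between $B$ and $\wt B$ satisfies
\[
A-B'\ge(y-l+b)^{-\beta}-(y-b)^{-\beta}\ge\tfrac12\beta\,l\,y^{-\beta-1},
\]
and also $A+B'\ge B'\ge cy^{-\beta}\ge cl\,y^{-\beta-1}$. By the mean value theorem the integrand changes by at most $C(l\,y^{-\beta-1})^{\alpha-1}y^{-\beta-1}$. Since $\alpha(\beta+1)=1+\delta+\alpha$, both ranges of $l$ give
\[
d_{ij}\le C(1+l)^{\alpha-1}j^{-\delta-\alpha}.
\]
The sum over $i$ is at most $Cj^{-\delta}$, which proves \eqref{dij}.

\emph{The case $\alpha>1$.} The derivative of the integrand with respect to $B$ is bounded by $C(i+s)^{-\beta(\alpha-1)}$. As $\gamma<\beta$, we have $y^{-\beta-1}\le j^{-1-\gamma}(i+s)^{\gamma-\beta}$. Hence
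\[
d_{ij}\le Cj^{-1-\gamma}\int_0^\infty(i+s)^{-1-\delta+\gamma}ds\le Cj^{-1-\gamma},
\]
and \eqref{dij} follows again. All constants above are bounded on compact subsets of $\Theta$.
\end{proof}

\subsection{Proof of Theorem \ref{clt}}\label{sec5.2}

Set $\xi_{i,r}(u)=\cos(uY_{i,r})/\varphi_r(u)$ and take $b\ge k\max(r,r')$. By \eqref{tail} we have $g_r,g_{r'}\in\mathcal K$. The part of $Y_{i,r}$ generated after time $0$ is symmetric and independent of $\F_0$. Therefore
\[
\E[\xi_{i,r}(u)|\F_0]=\zeta_i(g_r),\qquad i\ge2b.
\]
Consider the bounded centred sequence $\xi_i=\int(\xi_{i,r}(u)-\xi_{i,r'}(u))\,m(du)$. Lemma \ref{key} and Minkowski's inequality yield
\begin{equation}\label{cond}
\big\|\E[S_n|\F_0]\big\|_2\le C\,|m|([0,U])\,n^{(1-\gamma)/2}.
\end{equation}
So $\|\xi\|_*<\infty$. Now \eqref{MW} gives part (i). Applied to linear combinations, it also gives part (ii) for fixed $\theta$.

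For the uniformity we construct all models on one probability space. Take a Poisson process on $\R^2$ with Lebesgue intensity. Let $\eta$ be its image under $(s,y)\mapsto(s,J_\theta(y))$, where $J_\theta(y)=\sigma c_\alpha\operatorname{sgn}(y)|y|^{-1/\alpha}$ and the normalising constant $c_\alpha$ is continuous in $\alpha$. The filtration and the shift do not depend on $\theta$.

The variable $Y_{0,r}$ is the symmetric Poisson integral of $F_\theta(s,y)=J_\theta(y)h_r(-s)$. This function is pointwise continuous in $\theta$. The integral $\iint(1\wedge F_\theta^2)\,ds\,dy$ is also continuous in $\theta$, being a continuous multiple of $\|h_r\|_\alpha^\alpha$. The generalised dominated convergence theorem gives $\iint1\wedge(F_{\theta'}-F_\theta)^2\,ds\,dy\to0$ as $\theta'\to\theta$. Thus $Y_{0,r}$ is continuous in probability, and $\xi_0=\xi_0^\theta$ is continuous in $L^2$.

Each term of the series $\|\xi^{\theta'}-\xi^\theta\|_*$ therefore tends to zero, and \eqref{cond} provides a summable bound. By \eqref{MW},
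\[
\sup_n n^{-1/2}\|S_n^{\theta'}-S_n^\theta\|_2\to0\qquad\text{as }\theta'\to\theta .
\]
This proves the local uniformity and the continuity of the covariance. \qed

\subsection{Proof of Theorem \ref{lower}}

We add two large jumps to $L$, at a distance of order $T\asymp n^{1/(1+2\delta)}$ from each other. Their interaction changes $G(V_n)$ by an amount of order $T/n$, while the likelihood ratio of the modified noise stays bounded in $L^2$.

\subsubsection{The interaction of two jumps}

Let $\pi(y)=(1+|y|)^{-1-\alpha}$. Every symmetric $\alpha$-stable density $p$ satisfies
\begin{equation}\label{dens}
c\pi(y)\le p(y),\qquad |p^{(j)}(y)|\le C(1+|y|)^{-j}\pi(y),\quad j=0,1,2,
\end{equation}
see \cite[Chapter 2]{Z}. In particular $\|f_r\|\in L^2(\pi)$. Define
\[
f^*(y)=1+\sum_{r\in R}\int\|f_r(v)\|\,\pi(v-y)\,dv .
\]
Jensen's inequality and the elementary bounds $\pi*\pi\le C\pi$ and $\pi(y+a)\le(1+|a|)^{1+\alpha}\pi(y)$ show that
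\begin{equation}\label{fstar}
f^*\in L^2(\pi),\qquad f^*(y+a)\le(1+|a|)^{1+\alpha}f^*(y).
\end{equation}
Since $\alpha\beta<2$, the Cauchy--Schwarz inequality then gives, for every bounded interval $J$ and all $A\in\R$,
\begin{equation}\label{fstar2}
\int_{|v|\ge1}f^*(v)|v|^{-1-1/\beta}dv<\infty,\qquad \int_Jf^*(Ax)\,dx\le C_J(1+|A|^{\alpha/2}).
\end{equation}
By \eqref{dens}, the convolution of $f_r$ with a symmetric $\alpha$-stable density is of class $C^2$. It and its first two derivatives are bounded in norm by $Cf^*$. The same is true of $\overline\Phi$.

Write $\nabla_af=f(\cdot+a)-f$. For $x,x'\ne0$ and $w>0$ set
\[
\overline\Psi(x,x',w)=\int_0^\infty\big(\nabla_{x(t+w)^{-\beta}}\nabla_{x't^{-\beta}}\overline\Phi\big)(0)\,dt,\qquad \Psi=G'(\mu)\overline\Psi .
\]

\begin{lem}\label{nonzero}
The function $\overline\Psi$ is well defined and continuous. If $\Psi\equiv0$, then $\Phi\equiv0$.
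\end{lem}

\begin{proof}
Substitute $v=|x'|t^{-\beta}$. Locally uniformly in $(x,x',w)$, the new integrand is bounded by $Cv^{1-1/\beta}$ for $v\le1$ and by $C(f^*(v)+f^*(-v))v^{-1-1/\beta}$ for $v>1$. The first assertion follows from $\beta>1/2$ and \eqref{fstar2}.

Put $\square_b\Phi(y)=\Phi(y+b)+\Phi(y-b)-2\Phi(y)$. By \eqref{fstar},
\begin{equation}\label{box}
|\square_b\Phi(y)|\le C(1+|y|)^{1+\alpha}\Big(b^21_{\{b\le1\}}+\big(f^*(b)+f^*(-b)\big)1_{\{b>1\}}\Big).
\end{equation}
For $b=t^{-\beta}$ the right side is integrable over $t>0$. Hence
\[
\mathcal L\Phi(y)=\int_0^\infty\square_{t^{-\beta}}\Phi(y)\,dt
\]
is well defined. If $\Psi\equiv0$, then for $y\ne0$
\[
0=\Psi(yw^\beta,1,w)+\Psi(yw^\beta,-1,w)=\int_0^\infty\square_{t^{-\beta}}\Phi\big(y(1+t/w)^{-\beta}\big)\,dt-\mathcal L\Phi(0).
\]
Letting $w\to\infty$ and using \eqref{box}, we see that $\mathcal L\Phi$ is constant.

Let $\mathcal S_0$ be the set of functions whose Fourier transform lies in $C_c^\infty(\R\setminus\{0\})$. The operator $\mathcal L$ has Fourier multiplier $-c|u|^{1/\beta}$, so it maps $\mathcal S_0$ onto itself. For $\psi\in\mathcal S_0$ we have $\int\psi=0$, and hence
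\[
0=\int\psi\,\mathcal L\Phi=\int\Phi\,\mathcal L\psi .
\]
Fubini's theorem applies here, since $\int|\psi\,\square_b\Phi|$ and $\int|\Phi\,\square_b\psi|$ are both bounded by a multiple of the last factor in \eqref{box}. Thus the Fourier transform of the tempered distribution $\Phi$ is supported at the origin, and $\Phi$ is a polynomial. As $\Phi\in L^2(\pi)$ and $\alpha<2$, it is constant. Finally, $\Phi(0)=0$.
\end{proof}

\subsubsection{Inserting the jumps}

By Lemma \ref{nonzero} there are $c_0\in(0,1]$ and a compact cube in $(\R\setminus\{0\})^2\times(0,\infty)$ on which $|\Psi|\ge5c_0$. Given $K\ge1$, set
\[
T=(K/c_0)\,n^{1/(1+2\delta)},\qquad\text{so that}\qquad \sqrt n\le T=o(n).
\]
Let $(x,x',w)$ be uniform on the cube and let $s$ be uniform on $[\lfloor n/3\rfloor,2\lfloor n/3\rfloor]$, independently of each other and of $\eta$. Put
\[
s'=s+Tw,\qquad z=(s,T^\beta x/\kappa),\qquad z'=(s',T^\beta x'/\kappa).
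\]

\begin{lem}\label{insert}
We have
\[
\frac nT\,D_zD_{z'}V_n-\overline\Psi(x,x',w)\toop0,\qquad \|D_zV_n\|+\|D_{z'}V_n\|=o_\PP\big(\sqrt{T/n}\big).
\]
\end{lem}

\begin{proof}
By linearity we may consider one frequency and drop the index $r$. Then
\[
nD_zD_{z'}V_n=\sum_{s'<i\le n}\nabla_{a_i}\nabla_{b_i}f(Y_i),\qquad a_i=\frac{T^\beta x}\kappa h(i-s),\quad b_i=\frac{T^\beta x'}\kappa h(i-s').
\]
Let $t_i=(i-s')/T$ and fix $\eps\in(0,1]$. For large $n$, \eqref{tail} shows that $|a_i|\le C$ for all $i>s'$, and that $|a_i|+|b_i|\le Ct_i^{-\beta}$ when $t_i>\eps$.

\emph{Step 1: the terms with $t_i\le\eps$.} We have $\E\|f(Y_i+y)\|\le Cf^*(y)$. Use \eqref{fstar} to remove $a_i$, integrate over $x'$ with \eqref{fstar2}, and then integrate over $s$, whose fractional part is uniform. The expected sum of the norms of these terms is at most
\[
C\int_0^{\eps T}\big(1+|T^\beta h(v)|^{\alpha/2}\big)dv\le CT\eps^{(1-\delta)/2}+o(T).
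\]

\emph{Step 2: smoothing the terms with $t_i>\eps$.} From now on we condition on $z$ and $z'$. Let $\wt Y_i=\int_{-\infty}^{i-1}h(i-v)\,dL_v$, and let $\wt f$ be the convolution of $f$ with the stable density of $Y_i-\wt Y_i$. The variables
\[
\nabla_{a_i}\nabla_{b_i}f(Y_i)-\nabla_{a_i}\nabla_{b_i}\wt f(\wt Y_i)
\]
are martingale differences for $(\F_i)$. The second moment of their sum is at most
\[
C\sum_{i\le n:\,t_i>\eps}\int\|\nabla_{a_i}\nabla_{b_i}f(y)\|^2\pi(y)\,dy .
\]
The summands are bounded. They tend to zero as $t_i\to\infty$, because translations are strongly continuous on $L^2(\pi;\HH)$. Since $T=o(n)$, the sum is $o(n)=o(T^2)$. We may therefore replace $(f,Y_i)$ by $(\wt f,\wt Y_i)$, with an error $o_\PP(T)$.

\emph{Step 3: the terms with $t_i>1/\eps$.} Here
\[
\E\|\nabla_{a_i}\nabla_{b_i}\wt f(\wt Y_i)\|\le C|a_ib_i|\,\E[f^*(\wt Y_0)]\le Ct_i^{-2\beta}.
\]
The sum of these bounds is at most $CT\eps^{2\beta-1}$.

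\emph{Step 4: the terms with $\eps<t_i\le1/\eps$.} By \eqref{tail}, uniformly in this range,
\[
(a_i,b_i)=\big(x(t_i+w)^{-\beta},x't_i^{-\beta}\big)+o(1).
\]
The variable $\nabla_a\nabla_b\wt f(\wt Y_0)$ has mean $\nabla_a\nabla_b\overline\Phi(0)$ and depends continuously on $(a,b)$ in $L^1$. Approximate the two functions of $t_i$ by step functions and apply the mean ergodic theorem on each step. It follows that the sum of these terms, divided by $T$, converges in $L^1$ to the integral defining $\overline\Psi$, restricted to $(\eps,1/\eps]$. By stationarity the convergence is uniform in $s$.

Letting $n\to\infty$ and then $\eps\to0$ proves the first assertion.

For the second, consider $nD_{z'}V_n=\sum_{s'<i\le n}\nabla_{b_i}f(Y_i)$. Steps 1 and 2 with $\eps=1$ contribute $O_\PP(T)$. Choose $\beta'\in(1/2,\min(\beta,1))$. The expected norm of the remaining sum is at most
\[
C\sum_{i\le n:\,t_i>1}|b_i|\le C\sum_{i\le n:\,t_i>1}t_i^{-\beta'}\le Cn(T/n)^{\beta'}.
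\]
Hence $\|D_{z'}V_n\|=O_\PP((T/n)^{\beta'})$. The same argument applies to $z$.
\end{proof}

\subsubsection{The change of measure}

The ergodic theorem gives $V_n\toop\mu$. As $G'$ is Lipschitz near $\mu$, Taylor's formula and Lemma \ref{insert} yield
\begin{align*}
D_zD_{z'}G(V_n)&=\big(G'(\mu)+o_\PP(1)\big)D_zD_{z'}V_n+O_\PP\big(\|D_zV_n\|\,\|D_{z'}V_n\|\big)\\
&=\frac Tn\big(\Psi(x,x',w)+o_\PP(1)\big).
\end{align*}
With probability tending to one this exceeds $4c_0T/n$ in absolute value. For $v\in\R$ let $E_v$ be the set of configurations with $|G(V_n)-v|>c_0T/n$. For all large $n$ and every $v$, one of the four point processes
\begin{equation}\label{four}
\eta,\qquad\eta\cup\{z\},\qquad\eta\cup\{z'\},\qquad\eta\cup\{z,z'\}
\end{equation}
must then belong to $E_v$ with probability at least $1/5$.

Let $\phi$ be the density of $(z,z')$ with respect to $\Lambda\otimes\Lambda$, and let $\phi_1,\phi_2$ be its marginals. The jump sizes have order $T^\beta$ and $\alpha\beta=1+\delta$. Therefore
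\[
\phi\le\frac{CT^{2(1+\delta)}}{nT}\le CK^{1+2\delta},\qquad \phi_1+\phi_2\le\frac{CT^{1+\delta}}n\le CK^{1+2\delta},
\]
with $C$ independent of $K$. By the multivariate Mecke equation \cite[Theorem 4.4]{LaP}, the law of $\eta\cup\{z,z'\}$ has the density
\[
\mathcal D(\eta)=\sum_{z_1\ne z_2\in\eta}\phi(z_1,z_2)
\]
with respect to the law of $\eta$. Moreover,
\[
\E[\mathcal D(\eta)^2]=\E[\mathcal D(\eta\cup\{z,z'\})]\le1+2\sup(\phi_1+\phi_2)+2\sup\phi\le CK^{1+2\delta}.
\]
Likewise, the second and third processes in \eqref{four} have densities $\sum_{z_1\in\eta}\phi_j(z_1)$, with second moments at most $1+\sup\phi_j$. The Cauchy--Schwarz inequality now gives $1/25\le CK^{1+2\delta}\,\PP(\eta\in E_v)$. Since $c_0T/n=Kn^{-2\delta/(1+2\delta)}$, this is \eqref{LB}. \qed

\subsection{Proof of Theorem \ref{three}}

\emph{Convergence.} Multiplying the data by a positive constant leaves $A=(A_1,A_2,A_3)$ unchanged and multiplies $M_n$ by that constant. By self-similarity we may therefore assume $\tau_n=1$, and the limit will not depend on $\sigma$.

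Let $\theta_n\to\theta$. By the ergodic theorem and the coupling of Section \ref{sec5.2}, the empirical law of $(Y_{i,r})_{i\le n}$ converges weakly, in probability, to the law of $Y_{0,r}$ under $\theta$. Hence $M_n\toop M$, the median of $|Y_{0,1}|$. Also $\wh\varphi_r/\varphi_r\toop1$ uniformly on bounded intervals, so \eqref{lin} holds uniformly on such intervals.

Let $\overline A(M_n)$ be the vector obtained from $A$ by replacing $Q_r$ with \eqref{ident}. Theorem \ref{clt}(i) gives $\int_0^UW_n^{2r,r}(u)^2du=O_\PP(1)$. By the Cauchy--Schwarz inequality we can drop the term $o_\PP(1)$ in \eqref{lin} and replace $M_n$ by $M$ in the limits of integration. This gives
\[
\sqrt n\big(A_1-\overline A_1(M_n)\big)=\int_{a/M}^{2a/M}W_n^{2,1}(u)\frac{du}u+o_\PP(1),
\]
and similarly for $A_2$ and $A_3$. By Theorem \ref{clt}(ii), $\sqrt n(A-\overline A(M_n))\schw\mathcal N_3(0,\Gamma)$. Since $M$ is continuous in $\theta$, the two parts of that theorem show that $\Gamma$ is continuous.

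For $k=1$ we have $\kappa=H-1/\alpha$ and
\[
N(\alpha,H)^\alpha=\frac1{\alpha H}+|\kappa|^\alpha\int_1^\infty\Big(\int_{x-1}^xv^{-\beta}dv\Big)^\alpha dx .
\]
The integral can be differentiated under the integral sign. The factor $|\kappa|^\alpha$ is of class $C^1$, because $\alpha>1$ wherever $\kappa=0$. So \eqref{est} defines a $C^1$ map $(A,M_n)\mapsto(\log\wh\sigma_n,\wh\alpha_n,\wh H_n)$. Its Jacobian in $A$ is invertible, as one sees in the coordinates $(A_2/A_1,A_3/A_1,A_1)$. The map sends $(\overline A(M_n),M_n)$ to the true parameter, whatever the value of $M_n$. The mean value theorem now proves the convergence and the continuity of $\Sigma$.

\emph{Positive definiteness.} Suppose that $e^\top\Gamma e=0$ for some $e\in\R^3$. Let
\[
\psi(y)=\int_{a/M}^{2a/M}(\cos(uy)-1)\frac{du}u,\qquad \psi_r(s,x)=\sum_{i\ge1}\psi\big(xh_r(i-s)\big),\quad s\in(0,1).
\]
Since $2\beta>1$, the series defines an entire function of $x$. We have $\E[D_z\xi_{i,r}(u)]=\cos(uxh_r(i-s))-1$. Apply \eqref{bessel} to the partial sums associated with $e$, restrict the integral to $0<s<n$, and divide by $n$. Fatou's lemma shows that
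\[
e_1(\psi_2-\psi_1)(s,x)+e_2(\psi_2-\psi_1)(s,2x)+e_3(\psi_4-\psi_2)(s,x)=0
\]
for almost all $(s,x)\in(0,1)\times\R$. All Taylor coefficients of $\psi$ of positive even order are nonzero. With $P_r(j)=\sum_ih_r(i-s)^{2j}$ we obtain, for almost all $s$,
\begin{equation}\label{P}
(e_1+4^je_2)\big(P_2(j)-P_1(j)\big)+e_3\big(P_4(j)-P_2(j)\big)=0,\qquad j\ge1 .
\end{equation}
Now $h_{2r}(x)=(h_r(x)+h_r(x-r))/2$. Moreover, $h_1(x)=h_1(x-1)\ne0$ holds for at most one $x$. Indeed, it never holds if $\kappa=0$. Otherwise $h_1(x)-h_1(x-1)$ equals $x^\kappa$ on $(0,1]$, equals $x^\kappa-2(x-1)^\kappa$ on $(1,2]$, and has no zero on $(2,\infty)$. For almost all $s$ it follows that
\[
\max_i|h_4(i-s)|\le\max_i|h_2(i-s)|<\max_i|h_1(i-s)| .
\]
Thus $P_2(j)+P_4(j)=o(P_1(j))$ as $j\to\infty$, and \eqref{P} forces $e_1=e_2=0$. Strict convexity gives $P_4(1)<P_2(1)$, so $e_3=0$ as well. \qed

\subsection{Proof of Theorem \ref{two}}

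We may assume that $R=\{r_1,r_2\}$ with $r_1<r_2$. Put $\lambda_j=\rho^\alpha r_j^{-\delta}$. For small $t\ge0$ there is a parameter $\theta_t=(\sigma_t,\alpha,H_t)$, with $\theta_0=\theta$, under which $Y_{0,r_j}$ has characteristic function $\exp(-(\lambda_j+t)|u|^\alpha)$ for $j=1,2$. Indeed, take
\[
H_t=k-\frac1{\alpha\log(r_2/r_1)}\log\frac{\lambda_1+t}{\lambda_2+t}
\]
and then solve for $\sigma_t$. Since $\lambda_1\ne\lambda_2$, the derivative of $H_t$ at $t=0$ is nonzero.

Under $\theta_t$ both marginal laws are those under $\theta$ convolved with the law of $t^{1/\alpha}S$, where $S$ is standard symmetric $\alpha$-stable. Hence
\[
G'(\mu)\big(\mu(\theta_t)-\mu\big)=\E[\Phi(t^{1/\alpha}S)].
\]
By \eqref{dens} the derivatives in $t$ of the two marginal densities are bounded by $C\pi$. So $\|\mu(\theta_t)-\mu\|\le Ct$. Consistency and the ergodic theorem give $G(\mu(\theta_t))=H_t$ for small $t$. If $\Phi\equiv0$, Taylor's formula would imply $H_t-H=O(t^2)$, a contradiction. Thus $\Phi\not\equiv0$, and Theorem \ref{lower} applies. \qed

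\subsection{Proof of Theorem \ref{sharp}}

Cases (i) and (ii) correspond to $\delta>1/2$ and $\delta\le1/2$. Let $e_r(u)=\wh\varphi_r(u)/\varphi_r(u)-1$ and $e^*=\max_{r,u\in\{1,2\}}|e_r(u)|$. When $e^*$ is small, we have $\omega_n=2^{1/\beta}+O(e^*)$ and
\[
\ell_r(2)-\omega_n\ell_r(1)=r^{-\delta}\rho^\alpha(2^\alpha-\omega_n)-\big(e_r(2)-2^{1/\beta}e_r(1)\big)+O\big((e^*)^2\big).
\]
It follows that, up to an error $O_\PP((e^*)^2)$, the difference $\wt H_n-H$ is a fixed linear combination of
\begin{equation}\label{comb}
e_1(u)-e_2(u),\quad u=1,2,\qquad\text{and}\qquad e_r(2)-2^{1/\beta}e_r(1),\quad r=1,2 .
\end{equation}
We call a partial sum $S_n$ \emph{regular} if its summands satisfy $\|\xi\|_*<\infty$. Regular sums form a linear space and obey \eqref{MW}. By Section \ref{sec5.2}, $n(e_1(u)-e_2(u))$ is regular.

\emph{Step 1: passage to continuous time.} Let $g(v)=v^{-\beta}1_{\{v\ge1\}}$ and $Z_t=\kappa\int g(t-s)\,dL_s$. Define
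\[
J_n(u)=\int_0^n\Big(\frac{\cos(uZ_t)}{\E[\cos(uZ_t)]}-1\Big)dt .
\]
The kernels $x\mapsto(x-v)^{-\beta}$, $0\le v\le1$, belong to $\mathcal K$. Lemma \ref{key} and Minkowski's inequality therefore show that $ne_r(u)-J_n(u)$ is regular. We decompose $J_n(u)=I(K_n^u)+R_n(u)$, where
\[
K_n^u(z)=\E[D_zJ_n(u)]=\int_0^n\big(\cos(u\kappa xg(t-s))-1\big)dt .
\]
With $w_t(z)=1\wedge(|x|g(t-s))$ we have
\begin{equation}\label{D2}
|D_zD_{z'}J_n(u)|\le C\int_0^nw_t(z)w_t(z')\,dt .
\end{equation}

\emph{Step 2: the remainder in case (i).} Choose $\delta'\in(1/2,\min(\delta,1))$. For $0\le t\le t'$ the Cauchy--Schwarz inequality in $x$ gives
\[
\int_{\{s\le0\}}w_tw_{t'}\,d\Lambda\le C\int_0^\infty\big(g(t+s)g(t'+s)\big)^{\alpha/2}ds\le C(1+t')^{-\delta'} .
\]
Apply \eqref{poinc2} with $q=2$ to $F=\E[J_n(u)|\F_0]$. Its second differences satisfy \eqref{D2} and vanish unless $s,s'\le0$. We obtain
\[
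\big\|\E[R_n(u)|\F_0]\big\|_2^2\le C\int_0^n\int_0^{t'}(1+t')^{-2\delta'}dt\,dt'\le Cn^{2-2\delta'} .
\]
Hence $R_n(u)$ is regular.

\emph{Step 3: the remainder in case (ii).} Choose $\delta'\in(0,\delta)$ with $q:=1+2\delta'>\alpha$, and let $p=q/(1+\delta')$. Since $\beta p>1$,
\[
\Xi(x):=\int\big(1\wedge(|x|g(v))\big)^pdv\le C\min(|x|^p,|x|^{1/\beta}).
\]
H\"older's inequality with exponents $q$, $q/\delta'$, $q/\delta'$ yields
\[
\Big(\int_0^nw_t(z)w_t(z')dt\Big)^q\le\big(\Xi(x)\Xi(x')\big)^{\delta'}\int_0^nw_t(z)^pw_t(z')^pdt .
\]
By \eqref{poinc2} and \eqref{D2}, $\E|R_n(u)|^q\le Cn(\int\Xi^{1+\delta'}d\nu)^2$. The integral is finite because $(1+\delta')/\beta<\alpha<q$. Taking $\delta'$ close to $\delta$, we get $R_n(u)=O_\PP(n^{1/(1+2\delta)+\eps})$ for every $\eps>0$.

\emph{Step 4: the quadratic error.} We have $\int1\wedge(xg(v))^2dv\le C\min(x^2,|x|^{1/\beta})$. For $1<q<\min(1+\delta,2)$, inequality \eqref{poinc} and Young's inequality give
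\[
\E|I(K_n^u)|^q\le Cn\int\min(x^2,|x|^{1/\beta})^q\,\nu(dx)\le Cn .
\]
Together with Steps 1--3 this shows that $e^*=O_\PP(n^{1/q-1})$. In case (i) we take $q=3/2$ and obtain $(e^*)^2=o_\PP(n^{-1/2})$. In case (ii) we take $q$ close to $1+\delta$ and obtain $(e^*)^2=o_\PP(n^{-2\delta/(1+2\delta)})$.

\emph{Step 5: cancellation of single jumps.} Let
\[
\chi(y)=\cos(2\kappa y)-1-2^{1/\beta}(\cos(\kappa y)-1),\qquad \overline\chi(x)=\int_1^\infty\chi(xv^{-\beta})\,dv .
\]
By scaling, $\int_0^\infty\chi(xv^{-\beta})\,dv=0$ for all $x$. Hence $\overline\chi$ is bounded, and $|\overline\chi(x)|\le C(1\wedge x^2)$. Write
\[
K_n^2(s,x)-2^{1/\beta}K_n^1(s,x)=1_{(0,n]}(s)\,\overline\chi(x)+b_n(s,x).
\]
The Poisson integral of the first term on the right is a sum of i.i.d.\ square integrable variables, so it is regular. The function $b_n$ is $\Lambda$-integrable and satisfies $\int b_n(s,x)\,ds=0$. Therefore $I(b_n)=\sum_{z\in\eta}b_n(z)$, and
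\[
\E|I(b_n)|^q\le\int|b_n|^qd\Lambda,\qquad 0<q\le1 .
\]
We have $b_n=0$ for $s>n$. Put $d=n-s$ for $0<s\le n$ and $d=-s$ for $s\le0$. Then
\[
|b_n(s,x)|\le C\int_d^\infty1\wedge\big(x^2(1+v)^{-2\beta}\big)\,dv .
\]
For $s\le-n$ we also have $|b_n(s,x)|\le Cn\,(1\wedge x^2d^{-2\beta})$. For $\alpha/2<q\le1$, scaling in $x$ now gives
\[
\int|b_n|^qd\Lambda\le C\int_0^n(1+y)^{q-1-\delta}dy+Cn^q\int_n^\infty y^{-1-\delta}dy\le C(n^{q-\delta}+\log n).
\]
In case (i) the choice $q=1$ yields $I(b_n)=o_\PP(\sqrt n)$. In case (ii) the choice $q=1/2+\delta$ is allowed and yields $I(b_n)=O_\PP(n^{1/(1+2\delta)})$.

We insert these results into \eqref{comb}. In case (i), $n(\wt H_n-H)$ is a regular sum plus $o_\PP(\sqrt n)$, and \eqref{MW} gives the central limit theorem. In case (ii) it is $O_\PP(n^{1/(1+2\delta)+\eps})$, as claimed. \qed

\end{document}
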